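# Pricing Vector Queries after Execution: Tight Regret Rates and a $T^{2/5}$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vector data market of Cheng et al., a query is executed before the buyer sees its price, yet the price ignores the realized retrieval cost. For a response curve of Hölder smoothness $n$, their pricing regret bound is $\tilde O(T^{(n+1)/(2n+1)})$, which never falls below $\sqrt T$. We determine how far this rate improves when the price may use the cost. We assume an integer $n\ge2$, i.i.d. costs that do not affect the buyer's response, and an optimal profit bounded away from zero. Pricing regret is measured at a fixed configuration, against an oracle that also sees the cost.

If the cost density is bounded above, the minimax regret is $\tilde\Theta(T^{(2n-1)/(5n-5)})$. If it is also bounded below on the cost interval, the exponent is $\max\{2/5,(n+1)/(3n-1)\}$, so smoothness beyond $n=7$ gives no further polynomial gain. The barrier $\Omega(T^{2/5})$ already holds with uniform costs and two known analytic candidate curves. One polynomial-time algorithm attains both rates without any concavity or unimodality assumption.

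## I. Introduction

### A. Background and Motivation

Cheng, Dai, Ding, Lui and Huang [1] study a seller of approximate nearest neighbor queries. In round $t$ the seller picks a retrieval configuration and a price $p_t$, pays a random execution cost $c_t$, and observes a buyer response $s_t\in[0,1]$. The reward is $s_t(p_t-c_t)$. Their first stage learns the configuration. Their second stage learns the price, with regret $\tilde O(T^{(n+1)/(2n+1)})$. This exponent is optimal for smooth pricing without cost variation [3].

Their protocol leaves one resource unused. Algorithm 1 of [1] computes the price in Line 5, executes the query in Line 6, and shows the offer in Line 7. Exchanging Lines 5 and 6 leaves the buyer's interface unchanged and lets the price depend on $c_t$. Different costs call for different prices, so cost uncertainty now supplies price experiments for free.

**Key Question 1.** *How much pricing regret can these free experiments remove?*

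Neighboring results suggest that almost all of it might disappear. Varying costs give polylogarithmic regret on a fixed finite menu [4]. In a related contextual model with a regular demand curve, the regret exponent tends to zero as smoothness grows [6]. However, [1] allows a continuum of prices and a profit curve with several peaks.

**Key Question 2.** *Is there a polynomial barrier that no amount of smoothness removes?*

### B. Key Contributions

The following results hold under the smoothness and profitability assumptions of Section III, against the cost-aware oracle.

- **A $T^{2/5}$ Barrier.** For each large $T$, we give two explicit analytic response curves that force regret $\Omega(T^{2/5})$ under uniform costs (*Key Question 2*).
- **Tight Rates.** We find the minimax exponent for every integer $n\ge2$ and two classes of cost laws (*Key Question 1*). Both exponents are below that of [1] for $n\ge3$, and below $1/2$ for $n\ge4$.
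- **One Algorithm for All Cost Laws.** An optimistic rule attains every row of Table I without knowing the cost law. It can serve as the pricing stage of a two-stage seller.

**Table I. Pricing regret exponents.**

| Setting | Exponent | $n=2$ | $3$ | $4$ | $7$ | $\infty$ |
|---|---|---|---|---|---|---|
| No use of cost variation [1], [3] | $\rho_0=\frac{n+1}{2n+1}$ | 3/5 | 4/7 | 5/9 | 8/15 | 1/2 |
| Density bounded above | $\rho_d=\frac{2n-1}{5n-5}$ | 3/5 | 1/2 | 7/15 | 13/30 | 2/5 |
| Density bounded above and below | $\rho_q=\max\{\frac25,\frac{n+1}{3n-1}\}$ | 3/5 | 1/2 | 5/11 | 2/5 | 2/5 |

Section II discusses earlier work, and Section III sets up the model. Section IV states the lower bounds. Section V gives the algorithm, and Section VI adds configuration learning. Section VII concludes. All proofs are in the appendices.

## II. Related Works

### A. Vector Data Trading

The model comes from [1]. PRISM [2] profiles costs offline and fits parametric buyer models, and it quotes a price before retrieval. Neither work prices on the realized cost. For smooth multimodal pricing without varying costs, Wang, Chen and Simchi-Levi [3] prove that $\rho_0$ is the minimax exponent.

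### B. Pricing with Varying Costs and Contexts

The closest model is that of Zhong, Hong and Liu [4], who showed that observed cost variation helps demand learning. They use an optimistic rule on a finite menu and obtain $O(\log^2T)$ regret for continuous costs. Our lower bounds rule out a uniform guarantee of this kind on a price interval.

Replacing $c$ by the value $1-c$ and $p$ by the bid $1-p$ gives first-price bidding with win/loss feedback. Without smoothness, its regret exponent is $2/3$ [5].

In semiparametric pricing, the context shifts the demand curve instead of the cost. With known utility, a uniformly increasing virtual value and two-sided density conditions, Chai, Duan, Fan and Wang [6] obtain the exponent $3/(2n+1)$. For arbitrary contexts, the exponent is $(2n-1)/(4n-3)$ under strong unimodality [7] and $\rho_0$ without it [8]. These works do not give the rates $\rho_d$ or $\rho_q$.

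### C. Proof Techniques

Our lower bounds combine Assouad's method [9] with the uninformative prices of Broder and Rusmevichientong [10]. The cost law supported on many short intervals follows a device from classification [11].

Our confidence set is a multiresolution criterion in the style of Davies and Kovac [12]. Lemma 2 quantifies the familiar monotonicity of optimal prices in cost, whose bidding analogue is used in [13]. Lemma 3 is an eluder argument [14], proved by the basis exchange of [15]. The main additional step is to apply it to the *derivative* of the estimation error, using random costs to keep past prices spread out.

## III. System Model

### A. Online Trading after Execution

We fix a query cluster and, until Section VI, a configuration. Prices lie in an interval $\mathcal P=[\underline p,\bar p]\subseteq[0,1]$, and costs lie in a compact interval $\mathcal C\subseteq[0,1]$. In each round $t\le T$:

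1. The seller executes the query and observes $c_t$, drawn from a fixed law independently of the past.
2. The seller posts $p_t\in\mathcal P$.
3. The buyer returns $s_t\in[0,1]$, with $\mathbb E[s_t\mid\text{past},c_t,p_t]=f(p_t)$.

The last condition corresponds to the conditional independence of response and cost assumed in [1].

Let $\|g\|_n$ be the maximum of the supremum norms of $g,\dots,g^{(n-1)}$ and the Lipschitz constant of $g^{(n-1)}$.

**Assumption 1 (Smoothness).** $\|f\|_n\le\beta$ for a known integer $n\ge2$ and a known $\beta$.

Cheng et al. impose smoothness on $f(p)(1-\mathbb E[c]/p)$. As conditions in $p$, the two agree up to constants when prices exceed the mean cost by a fixed margin.

**Assumption 2 (Profitability).** $V(c):=\max_{p\in\mathcal P}f(p)(p-c)\ge\nu>0$ for all $c\in\mathcal C$.

**Definition 1 (Cost Classes).** A cost law is *diffuse* if it has a density at most $\Lambda$. It is *quasi-uniform* if this density is also at least $1/\Lambda$ on $\mathcal C$.

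Optimal prices may be non-unique and may lie on the boundary of $\mathcal P$.

### B. Problem Formulation

The gap of a price and the pricing regret are
$$z(c,p)=V(c)-f(p)(p-c)\in[0,1],\qquad R(\tau)=\sum_{t\le\tau}z(c_t,p_t).$$
The benchmark $\mathbb E V(c)$ is at least the reward of the best fixed price, which is the benchmark of [1]. Our upper bounds therefore also bound expected regret against that benchmark. Our lower bounds concern the cost-aware benchmark only.

The symbols $O,\Omega,\Theta$ hide constants depending on $n,\beta,\nu,\Lambda$ and the length $|\mathcal P|$. A tilde, or the symbol $\lesssim$, also hides powers of $\log T$. Throughout, $T$ exceeds a constant depending on the same parameters. We write $\rho_1=(n+1)/(3n-1)$.

## IV. Limits of Pricing Learning

In this section $\mathcal P=[1/2,1]$, $\mathcal C=[0,1/4]$, and responses are Bernoulli. The curves in Theorems 1 and 2 are decreasing. They satisfy Assumptions 1 and 2 with $\nu=1/100$ and with $\beta$ depending only on $n$. We take $\Lambda=32$. The seller may randomize and may know the cost law.

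### A. The Cost of Testing

Consider curves
$$f_\sigma=f_0\exp\Big(\sum_{j\le m}\sigma_j\psi_j\Big),\qquad\sigma\in\{\pm1\}^m,$$
with values in $[1/25,1/2]$, where at most one $\psi_j$ is nonzero at each price. Let $z_\sigma$ be the gap under $f_\sigma$, and let $\sigma^j$ be $\sigma$ with its $j$th sign reversed.

**Lemma 1 (Testing Bound).** *Let $C_1,\dots,C_m$ be disjoint cost sets of probability $\mu$ each, and let $C_1^+,\dots,C_m^+$ have probability $O(\mu)$ each. Let $\eta>0$ satisfy $T\mu\eta^2=\Theta(1)$. Suppose that for all $\sigma,j,p$ and all costs $c$ in the support:*

- *(S) if $c\in C_j$, then $z_\sigma(c,p)+z_{\sigma^j}(c,p)=\Omega(\eta)$;*
- *(I) $\psi_j(p)^2=O\big(\eta\,z_\sigma(c,p)+\eta^2\mathbf 1\{c\in C_j^+\}\big)$.*

*Then every policy has $\max_\sigma\mathbb E_\sigma R(T)=\Omega(m/\eta)$.*

Condition (S) says that the sign $\sigma_j$ matters on $C_j$. Condition (I) says that information about it must be paid for in regret, apart from a small allowance on $C_j^+$.

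### B. A Barrier with Two Curves

Put $y=p-3/4$ and $L=T^{-1/5}$, and define
$$f_\pm(p)=\frac1{8p-1}\exp\big\{(\pm Ly-y^2)(1-16y^2)-4Ly^2\big\}.\tag{1}$$

**Theorem 1 (The $T^{2/5}$ Barrier).** *With uniform costs on $\mathcal C$, every policy has expected regret $\Omega(T^{2/5})$ under $f_+$ or under $f_-$.*

Each derivative of $f_\pm$ is bounded independently of $T$, so the theorem applies at every smoothness order.

For costs near $1/8$, profit has three peaks, and the middle one is best for a cost range of width $\Theta(L)$. Free experiments near that peak are both rare and narrow. They supply information of order $TL\cdot L^4=1$, too little to identify the sign reliably. A wrong sign loses $\Omega(L^2)$ in each of $\Theta(TL)$ rounds.

### C. Dependence on Smoothness

**Theorem 2 (Lower Bounds at Finite Smoothness).** *Let $n\ge2$.*

*(a) For each large $T$, there is a diffuse cost law under which every policy has worst-case expected regret $\Omega(T^{\rho_d})$.*

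*(b) Under uniform costs, every policy has worst-case expected regret $\Omega(T^{\rho_q})$.*

The proofs of Lemma 1 and Theorems 1 and 2 are in Appendix A. Part (a) uses gaps in the cost law to repeat the obstruction of Theorem 1 at about $T^{1/(5n-5)}$ prices. We next show that both bounds are attained.

## V. Pricing Strategy Learning

### A. Algorithm Design

Let $\mathcal P_T$ consist of $T+1$ equally spaced prices, including both endpoints. Let $\mathcal G$ be the set of functions $g\in C^{n-1}(\mathcal P)$ such that:

- $|g^{(k)}(\underline p)|\le\beta$ for all $k<n$;
- on each grid cell, $g^{(n)}$ is a constant in $[-\beta,\beta]$.

Every $g\in\mathcal G$ has $\|g\|_n\le3\beta$. Some $\tilde f\in\mathcal G$ satisfies $|\tilde f-f|\le\beta/T$: interpolate $f^{(n-1)}$ linearly and integrate from the initial values of $f$. Write $N_t(I)=\#\{i<t:p_i\in I\}$.

**Algorithm 1: Post-Execution Pricing (PEP).** In round $t$:

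1. Let $\mathcal G_t$ consist of the $g\in\mathcal G$ such that, for every grid interval $I$,
$$\Big|\sum_{i<t:\ p_i\in I}\big(s_i-g(p_i)\big)\Big|\le\sqrt{3N_t(I)\log T}+\beta.$$
If this set is empty, use $\mathcal G$.
2. For $p\in\mathcal P_T$, compute $U_t(p)=\max\{0,\max_{g\in\mathcal G_t}g(p)\}$.
3. Observe $c_t$ and post $p_t\in\arg\max_{p\in\mathcal P_T}U_t(p)(p-c_t)$.

### B. Theoretical Analysis

**1) Spreading of Prices.** Two distant prices can both be nearly optimal for only a small set of costs.

**Lemma 2 (Approximate Monotonicity).** *Let $X\subseteq[0,1]$ and $U:X\to[0,\infty)$. Suppose $V_U(c)=\max_{p\in X}U(p)(p-c)\ge\nu/2$ on $\mathcal C$, and put $z_U(c,p)=V_U(c)-U(p)(p-c)$.*

*(a) For costs $c<c'$ and prices $q<p$,*
$$(c'-c)(p-q)\le\tfrac2\nu\big[z_U(c,p)+z_U(c',q)\big].$$

*(b) Let $I$ be an interval of length at most $6D$. Consider the costs at which two prices in $X\cap I$, at least $D$ apart, both have $z_U\le\eta$. These costs are covered by $O(1)$ intervals of length $O(\eta/D)$.*

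**2) Counting Errors.** Smooth errors cannot keep appearing in places where few have appeared before.

**Lemma 3 (Counting Bound).** *Fix an integer $d\ge1$ and a constant $B$. Let $a>0$, and let $J\subseteq[0,1]$ be an interval of length $O(a^{1/d})$. Suppose functions $F_1,\dots,F_M$ on $J$ and points $x_i\in J$ satisfy $\|F_i\|_d\le B$ and $|F_i(x_i)|\ge a$. Suppose also that every interval on which $|F_i|\ge a/(10d)$ contains at most $k$ of the points $x_j$, $j<i$, counted with multiplicity. Then $M=O\big((k+1)\log(2+1/a)\big)$.*

Both lemmas are proved in Appendix B.

**3) Regret Bound.**

**Theorem 3 (Regret Bound of PEP).** *Under Assumptions 1 and 2, with probability $1-O(1/T)$, PEP satisfies $R(\tau)\lesssim\tau^\rho$ for all $\tau\le T$, where:*

- *$\rho=\rho_0$ for any cost law;*
- *$\rho=\rho_d$ for a diffuse law;*
- *$\rho=\rho_q$ for a quasi-uniform law.*

The proof is in Appendix C. Since gaps are at most one, the bounds at $\tau=T$ also hold in expectation. By Theorem 2, $\rho_d$ and $\rho_q$ are the minimax exponents of their classes.

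**4) Time Complexity.** Each round solves $T+1$ linear programs with $T+n$ variables and $O(T^2)$ constraints. The running time is polynomial, but much larger than that of the algorithm in [1].

## VI. Retrieval Configuration Learning

Now let the seller choose from a finite set $\mathcal E$ of configurations before execution. Each $e\in\mathcal E$ has its own response curve and cost law. Put $v_e=\mathbb E V_e(c)$ and $\Delta_e=\max_{e'}v_{e'}-v_e$.

Run one copy of PEP per configuration, and let $A$ be the polylogarithmic factor hidden in Theorem 3. Give a configuration used $k\ge1$ times the index
$$\text{average realized reward}+b_k,\qquad b_k=\big(A+\sqrt{18\log T}\big)/\sqrt k.$$
Unused configurations have infinite index, and the largest index is selected. Enlarging the bonus to cover a sub-learner's regret is an established idea [16].

**Corollary 1 (Two-Stage Regret).** *Let $n\ge3$. Suppose every configuration satisfies Assumptions 1 and 2 and has diffuse costs, with common known constants. With probability $1-O(|\mathcal E|/T)$,*
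$$\sum_{t\le T}\Delta_{e_t}\lesssim\sum_{e:\Delta_e>0}\frac1{\Delta_e},\qquad\sum_{t\le T}z_{e_t}(c_t,p_t)\lesssim|\mathcal E|^{1-\rho_d}T^{\rho_d}.$$
*If all cost laws are quasi-uniform, $\rho_q$ replaces $\rho_d$.*

The proof is in Appendix D. The configuration term depends on the gaps, as it does in [1]. The worst-case rates below $\sqrt T$ apply to the pricing term.

## VII. Conclusion

For smooth responses and profitable queries, pricing after execution lowers the pricing exponent to $(2n-1)/(5n-5)$ under diffuse costs. Quasi-uniform costs lower it to $2/5$ once $n\ge7$, and a two-curve example shows that it can go no lower.

Open directions include responses correlated with cost, vanishing profits, the exact logarithmic factors, and an implementation fast enough for experiments on a vector database.

## Appendix A. Proofs of the Lower Bounds

**Proof of Lemma 1.** We may assume $\mathbb E_\sigma R(T)\le m/\eta$ for every $\sigma$. Let $R_{\sigma,j}$ be the expected regret under $\sigma$ from rounds with $\psi_j(p_t)\ne0$. Then $\sum_jR_{\sigma,j}\le m/\eta$.

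Let $\mathrm{KL}_{\sigma,j}$ be the divergence between the laws of the history under $\sigma$ and $\sigma^j$. A response at price $p$ contributes $O(\psi_j(p)^2)$. The chain rule and (I) give
$$\mathrm{KL}_{\sigma,j}=O(\eta R_{\sigma,j}+T\mu\eta^2).$$
The average of this quantity over $(\sigma,j)$ is $O(1)$.

The Bretagnolle–Huber inequality [9] states that $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Apply it to the history before round $t$, which is independent of $c_t$. By (S),
$$\mathbb E_\sigma\big[z_\sigma(c_t,p_t)\mathbf 1_{C_j}(c_t)\big]+\mathbb E_{\sigma^j}\big[z_{\sigma^j}(c_t,p_t)\mathbf 1_{C_j}(c_t)\big]=\Omega\big(\mu\eta\,e^{-\mathrm{KL}_{\sigma,j}}\big).$$
Sum over $t$ and $j$, average over $\sigma$, and use Jensen's inequality. The average regret is $\Omega(mT\mu\eta)=\Omega(m/\eta)$. ∎

In both proofs below, all profits lie in $[1/100,1/2]$. Hence $z_\sigma$ is within constant factors of the gap in *log* profit, which we call the log gap.

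**Proof of Theorem 1.** For large $T$, the curves (1) take values in $[1/25,1/2]$. They decrease, because $(\log f_\pm)'\le-8/7+1/2+O(L)$.

Put $b=1-16y^2\in[0,1]$ and $\gamma=c-1/8$. Log profit, relative to its value at $y=0$, is
$$\Phi_\sigma(y)=\gamma\,\Gamma(y)-y^2b-4Ly^2+\sigma Lyb,\qquad\Gamma(y)=\int_{3/4}^{3/4+y}\frac{dx}{(x-c)(x-1/8)},$$
and $1\le\Gamma'\le16$. We apply Lemma 1 with $m=1$, $\psi_1=Lyb$, $\eta=L^2$ and
$$C_1=\{|\gamma|\le L/32\},\qquad C_1^+=\{|\gamma|\le4L\}.$$
Then $\mu=L/4$ and $T\mu\eta^2=1/4$.

*Condition (S).* Let $c\in C_1$. If $\sigma y\le0$, then
$$\Phi_\sigma(y)\le L|y|\big(\tfrac12-4|y|-b\big)\le0,$$
since $16y^2\le4|y|$. Also $\Phi_\sigma(\sigma L/4)\ge L^2/16-O(L^3)$. So every price has log gap $\Omega(L^2)$ under one of the two signs.

*Condition (I).* If $|\gamma|>4L$, compare $y$ with the endpoint $y_0=\operatorname{sign}(\gamma)/4$. Since $b\le8|y_0-y|$,
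$$\Phi_\sigma(y_0)-\Phi_\sigma(y)\ge|\gamma||y_0-y|+y^2b-Lb/2\ge(yb)^2.$$

If $|\gamma|\le4L$, let $y_0$ be the nearest of $-1/4,0,1/4$. Then $|y-y_0|=O(|y|b)$. Every term of $\Phi_\sigma$ except $-y^2b$ is $O(L)$-Lipschitz, so
$$\Phi_\sigma(y_0)-\Phi_\sigma(y)\ge y^2b-O(L|y|b)\ge(yb)^2/2-O(L^2).$$

Multiplying these bounds by $L^2$ gives (I). Lemma 1 yields regret $\Omega(L^{-2})=\Omega(T^{2/5})$. ∎

**Proof of Theorem 2.** By Theorem 1, part (b) only requires the bound $\Omega(T^{\rho_1})$. Choose
$$\text{(a)}\quad w=T^{-1/(5n-5)},\ \ \lambda=\tfrac12;\qquad\qquad\text{(b)}\quad w=T^{-1/(3n-1)},\ \ \lambda=\tfrac12w^{n-2}.$$
Put $L=w^{n-1}/16$, $D=L/\lambda$ and $\eta=LD$. Then $D\le w/8$, with equality in (b).

*Curves.* Take $m=\Theta(1/w)$ points $x_j$, spaced $3w$ apart, whose $w$-neighborhoods lie in $[5/8,7/8]$. Fix a smooth $\psi$ supported in $(-1,1)$, with $|\psi'|\le1$ and with $\psi(y)=y$ for $|y|\le1/4$. Define
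$$\varphi_0(p)=\tfrac18+\lambda\big(p-\tfrac34\big),\qquad f_0(p)=\tfrac13\exp\Big(-\int_{1/2}^p\frac{dx}{x-\varphi_0(x)}\Big),\qquad\psi_j(p)=Lw\,\psi\Big(\frac{p-x_j}w\Big).$$
The function $H=\sum_j\sigma_j\psi_j$ has $|H'|\le L$ and $\|H\|_n=O(1)$. So $f_\sigma=f_0e^H$ decreases, takes values in $[1/25,1/2]$, and has $\|f_\sigma\|_n=O(1)$.

Let $x(c)=\varphi_0^{-1}(c)\in\mathbb R$. The derivative of log profit in $p$ is
$$\omega\,\lambda\,(x(c)-p)+H'(p),\qquad\omega=\frac1{(p-c)(p-\varphi_0(p))}\in[1,16].\tag{2}$$

*Costs.* Let
$$C_j=\{c:|x(c)-x_j|\le D/64\},\qquad C_j^+=\{c:|x(c)-x_j|\le16D\}.$$
In (b), use the uniform law. In (a), put density $4$ on every $C_j$ and spread the remaining mass uniformly on $[0,1/32]$, where $x(c)\le9/16$.

In both cases the density is at most $32$, we have $\mu=L/8$, and $C_j^+$ has probability $O(\mu)$. Every cost in the support that lies outside $C_j^+$ satisfies $|x(c)-x_j|\ge2w$. Finally, $T\mu\eta^2=\Theta(TL^5/\lambda^2)=\Theta(1)$.

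*Condition (S).* Let $c\in C_j$ and $\sigma_j=1$. The derivative (2) is nonnegative for $p\le x_j-w/4$. It is at least $L/2$ on $[x_j-w/4,\ x_j+D/64]$. So every $p\le x_j$ has log gap at least $\eta/128$. Symmetrically, if $\sigma_j=-1$, the same holds for every $p\ge x_j$.

*Condition (I).* We may assume $|p-x_j|<w$. Put $r=\min\{|p-x(c)|,1/4\}$. If $r\ge4D$, move the price by $r/2$ toward $x(c)$. It stays in $\mathcal P$, and by (2) log profit rises by at least $\lambda r^2/8$. Thus $\lambda r^2=O(z_\sigma)$ when $r\ge4D$, and $\lambda r^2\le16\eta$ otherwise.

If $c\notin C_j^+$, then $r\ge w\ge\max\{4D,|p-x_j|\}$. If $c\in C_j^+$, then $|p-x_j|\le r+16D$. Since $\psi_j(p)^2\le\eta\lambda|p-x_j|^2$, condition (I) follows.

Lemma 1 gives regret $\Omega(\lambda/(wL^2))$. This is $\Omega(w^{-(2n-1)})=\Omega(T^{\rho_d})$ in (a), and $\Omega(w^{-(n+1)})=\Omega(T^{\rho_1})$ in (b). ∎

## Appendix B. Proofs of Lemmas 2 and 3

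**Proof of Lemma 2.** (a) Put $a=z_U(c,p)/V_U(c)$ and $a'=z_U(c',q)/V_U(c')$. It suffices to show $(c'-c)(p-q)\le a+a'$, which is trivial if $a+a'\ge1$.

Otherwise both profits are positive, so $p>q>c'>c$ and $U(p)U(q)>0$. Using $V_U(c)V_U(c')\ge U(q)(q-c)\,U(p)(p-c')$, we get
$$(1-a)(1-a')\le\frac{(p-c)(q-c')}{(q-c)(p-c')}=1-\frac{(c'-c)(p-q)}{(q-c)(p-c')}.$$
The denominator is at most one, which proves the claim.

(b) The middle third of the interval between the two prices contains a multiple of $D/3$. There are $O(1)$ such multiples in $I$. Suppose costs $c<c'$ share one. Apply (a) to the higher price of $c$ and the lower price of $c'$, which are at least $2D/3$ apart. This gives $c'-c=O(\eta/D)$. ∎

**Proof of Lemma 3.** Put $\kappa=1/(10d)$. We may assume $a\le B$. After splitting $J$ into $O(1)$ pieces and translating, we may also assume that $J$ starts at $0$ and that $|F_i-P_i|\le\kappa a$ on $J$. Here $P_i$ is the Taylor polynomial of degree $d-1$ at $0$, whose coefficients are at most $B$ in modulus.

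The set $\{|P_i|>2\kappa a\}$ is a union of at most $2d$ intervals. It therefore contains at most $2dk$ earlier points. Color the indices greedily with at most $2dk+1$ colors, so that $|P_i(x_j)|\le2\kappa a$ whenever $j<i$ have the same color.

Fix a color, and view $P_i$ as a linear functional on the vectors $v(x)=(1,x,\dots,x^{d-1})$. We maintain a basis of $\mathbb R^d$. It starts as the standard basis scaled by $2\kappa a/B$, and later also contains earlier vectors $v(x_j)$ of this color.

At index $i$, the functional $P_i$ has modulus at most $2\kappa a$ on each basis vector and at least $0.9a$ on $v(x_i)$. So some coordinate of $v(x_i)$ in the basis has modulus at least $2$. Replacing that basis vector by $v(x_i)$ at least doubles the absolute determinant.

The absolute determinant starts at $(2\kappa a/B)^d$ and never exceeds $d^{d/2}$. Each color thus has $O(\log(2+1/a))$ indices. ∎

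## Appendix C. Proof of Theorem 3

### Step 1. Confidence and optimism

Apply the Azuma–Hoeffding inequality to the first $k$ responses in each grid interval, for every $k\le T$. With probability $1-O(T^{-3})$, for all $t$ and $I$,
$$\Big|\sum_{i<t:\,p_i\in I}(s_i-f(p_i))\Big|\le\sqrt{3N_t(I)\log T}.$$
We work on this event. It implies $\tilde f\in\mathcal G_t$ for all $t$.

Optimal prices exceed the cost by at least $\nu$. Rounding them to the grid shows that, for all $c\in\mathcal C$,
$$\max_pU_t(p)(p-c)\ge V(c)-O(1/T)\ge\nu/2.$$
Hence $p_t-c_t\ge\nu/(6\beta)$, and $U_t(p_t)=g_t(p_t)$ for some $g_t\in\mathcal G_t$. The price $p_t$ maximizes $g_t(p)(p-c_t)$ over grid prices above $c_t$.

Put $h_t=g_t-f$, so $\|h_t\|_n\le4\beta$. If $|h_t|\ge a>0$ on an interval $I$, then $h_t$ has constant sign there, and $aN_t(I)\le2\sqrt{3N_t(I)\log T}+\beta$. Thus
$$|h_t|\ge a\text{ on }I\quad\Longrightarrow\quad N_t(I)\lesssim a^{-2}.\tag{3}$$
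For $a\ge1/T$, Lemma 3 with $d=n$ now gives
$$\#\{t:p_t\in J,\ |h_t(p_t)|\ge a\}\lesssim a^{-2}\quad\text{for every interval }J\text{ of length }O(a^{1/n}).\tag{4}$$

Let $p_t^*$ be an optimal price at $c_t$, and let $z_t=z(c_t,p_t)$. Optimism gives
$$z_t\le|h_t(p_t)|+O(1/T).\tag{5}$$
Comparing $p_t$ with $p_t^*$ under $g_t$ gives $z_t\le h_t(p_t)(p_t-c_t)-h_t(p_t^*)(p_t^*-c_t)+O(1/T)$. So, for some $\xi_t$ between the two prices,
$$z_t\le|p_t-p_t^*|\big(|h_t(p_t)|+|h_t'(\xi_t)|\big)+O(1/T).\tag{6}$$

For diffuse costs, we also use the following event. For all $t\le T$ and all cost intervals $C$,
$$\tfrac12t\,\mathbb P(C)-O(\log T)\le\#\{i\le t:c_i\in C\}\le2t\,\mathbb P(C)+O(\log T).\tag{7}$$
It has probability $1-O(1/T)$. To see this, apply Chernoff bounds to the intervals whose endpoints are $j/T$-quantiles, and sandwich any other interval between two of these.

### Step 2. Types of rounds

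Fix $\tau\le T$. Rounds with $z_t\le\tau^{-2/3}$ contribute at most $\tau^{1/3}$. Divide the others into types
$$S=\{t\le\tau:\ z_t>\tau^{-2/3},\ \ \eta<z_t\le2\eta,\ \ D<|p_t-p_t^*|\le2D\},$$
where $\eta,D<1$ are powers of two. A nonempty type has $\eta\ge\tau^{-2/3}/2$. It also has $\eta=O(D)$, since gaps are Lipschitz in price. So there are $O(\log^2T)$ nonempty types.

Write $R(S)$ for the regret of a set of rounds. By (4) and (5),
$$R(S)\lesssim\eta^{-1-1/n}.\tag{8}$$
Together with $R(S)\le2\tau\eta$, this gives $R(S)\lesssim\tau^{\rho_0}$. This proves the first assertion, and all three when $n=2$.

From now on $n\ge3$ and costs are diffuse. Define
$$L=\eta/D,\qquad\lambda=\eta/D^2,\qquad w=L^{1/(n-1)}.$$
Then $L,w=O(1)$ and $\tau L\ge1/2$. By Lemma 2(b) and (7),
$$\#\{t\in S:p_t\in I\}\lesssim\tau L\ \text{ whenever }|I|\le2D,\qquad\text{and hence}\qquad R(S)\lesssim\tau L^2.\tag{9}$$

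### Step 3. Boundary types and far types

Let $\lambda_0=6\beta+5/|\mathcal P|^2$. Call a type a *boundary type* if $\lambda>\lambda_0$.

An interior optimum would give $z_t\le6\beta D^2$. So in a boundary type $p_t^*$ is an endpoint of $\mathcal P$. Since $2D<|\mathcal P|$, the price $p_t$ is not an endpoint.

Under $g_t$, the price $p_t$ earns at least as much as both its grid neighbors. The derivative of $g_t(p)(p-c_t)$ therefore vanishes within $1/T$ of $p_t$. It follows that both $p_t$ and $p_t^*$ have gap $O(D^2)$ for $U_t$.

By Lemma 2(b) applied to $U_t$, the cost $c_t$ lies in a set of probability $O(D)$ that is determined by the past. Take this set to be empty when $\tilde f\notin\mathcal G_t$. The Chernoff bound for adapted indicators, with a union bound over $\tau$ and $D$, gives $|S|\lesssim1+\tau D$ with probability $1-O(1/T)$.

All these prices lie within $2D=O(\sqrt\eta)$ of an endpoint, so (4) also gives $|S|\lesssim\eta^{-2}$. Hence
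$$R(S)\lesssim\min\{\eta^{-1},\,1+\tau\eta^{3/2}\}\lesssim\tau^{2/5}.$$

Call a remaining type *far* if $D\ge w/\log^2T$. Then $w^n\lesssim\eta$, and (8) and (9) give
$$R(S)\lesssim\min\{w^{-n-1},\ \tau w^{2n-2}\}\le\tau^{\rho_1}.\tag{10}$$

### Step 4. Near types

The remaining *near* types have $\lambda\le\lambda_0$ and $D<w/\log^2T$. In particular, $D^n\le\eta\le w^n$. By (6), each of their rounds has $|h_t(p_t)|\ge L/8$ or $|h_t'(\xi_t)|\ge L/8$.

By (4), rounds of the first kind contribute $\lesssim\eta L^{-2-1/n}=O(1/L)$. Combining this with (9) bounds their regret by $\tilde O(\tau^{1/3})$.

Split $\mathcal P$ into $\lceil|\mathcal P|/w\rceil$ equal *bins*. For a bin $J$, let $S_J$ consist of the rounds of the second kind with $\xi_t\in J$. We claim that
$$R(S_J)\lesssim\min\{\lambda/L^2,\ \sqrt{\tau L}\}.\tag{11}$$

Let $K\ge1$ be the largest number of rounds of $S$ whose prices lie in one closed interval of length $2D$. By (4), (5) and (9),
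$$K\lesssim\min\{\eta^{-2},\tau L\}.$$

Fix $t\in S_J$ and an interval $I\subseteq J$ on which $|h_t'|\ge L/(80(n-1))$. Suppose $I$ contains $k\ge10K$ points $\xi_i$ with $i\in S_J$ and $i<t$. Since $|p_i-\xi_i|\le2D$, the number $k'$ of these rounds with $p_i\in I$ is at least $k-2K$.

Let $x$ and $x'$ be the $\lceil k'/4\rceil$th smallest and largest of those prices. The interval $[x,x']$ contains at least $k'/2$ of them, so $x'-x\ge Dk'/(2K)$. Therefore
$$|h_t(x')-h_t(x)|=\Omega(\eta k/K).$$
The function $h_t$ is monotone on $I$. So $|h_t|=\Omega(\eta k/K)$ throughout $I\cap(-\infty,x]$ or throughout $I\cap[x',\infty)$. Each of these intervals contains at least $k'/4$ earlier prices. By (3), $k\lesssim K^2/(\eta k)^2$, that is, $k\lesssim(K/\eta)^{2/3}$.

The same bound holds when $k<10K$, because $K\lesssim\eta^{-2}$. Lemma 3, applied to the functions $h_t'$ with $d=n-1$ and $a=L/8$, gives $|S_J|\lesssim(K/\eta)^{2/3}$. Thus $R(S_J)\lesssim\eta^{1/3}K^{2/3}$.

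Using $K\lesssim\eta^{-2}$ gives the first bound in (11), since $1/\eta=\lambda/L^2$. Using $K\lesssim(\eta^{-2})^{1/4}(\tau L)^{3/4}$ gives the second.

Summing (11) over the $O(1/w)$ bins yields
$$\sum_JR(S_J)\lesssim\min\{w^{-(2n-1)},\ \tau^{1/2}w^{(n-3)/2}\}\le\tau^{\rho_d}.$$
For the last inequality, use the first term when $w\ge\tau^{-1/(5n-5)}$ and the second term otherwise.

We have $\rho_d>2/5$. Also $\rho_d\ge\rho_1$, which is equivalent to $(n-2)(n-3)\ge0$. Summing over types proves the assertion for diffuse costs.

### Step 5. The geometry of optimal prices

Now let costs be quasi-uniform. Only the bound on $\sum_JR(S_J)$ for near types needs improvement. Fix such a type and put $W=\lambda^{1/(n-2)}$, so $w\le W=O(1)$.

Let $G=1/f$, and let $\mathcal O$ be the set of prices that are optimal at some cost in $\mathcal C$. Suppose an interior price $x$ is optimal at $c$. The line $p\mapsto(p-c)/V(c)$ lies below $G$ on $\mathcal P$ and touches it at $x$. Hence
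$$G'(x)=1/V(c)\in[1,1/\nu],\qquad c=\varphi(x):=x-G(x)/G'(x).$$

If $t\in S$ and $p_t^*$ is interior, then $f\ge\nu/2$ between $p_t$ and $p_t^*$, because $D=O(\log^{-2}T)$. Taylor's formula gives a point $\zeta_t$ between them with
$$z_t=V(c_t)f(p_t)\Big[G(p_t)-\frac{p_t-c_t}{V(c_t)}\Big]=\tfrac12V(c_t)f(p_t)\,G''(\zeta_t)\,(p_t-p_t^*)^2.$$
Consequently $\lambda/2\le G''(\zeta_t)\le8\lambda/\nu^2$.

Cut $\mathcal P$ into $O(1/W)$ sufficiently short closed pieces. On each piece that meets $\{f\ge\nu/2\}$, we then have $f\ge\nu/4$ and $|G''-Q|\le\lambda/8$ for a polynomial $Q$ of degree at most $n-3$. Call the components of $\{3\lambda/8\le Q\le9\lambda/\nu^2\}$ in these pieces *arcs*. There are $O(1/W)$ arcs, they contain every $\zeta_t$, and $G''=\Theta(\lambda)$ is positive on them.

We claim that the interior of an arc meets $\mathcal O$ in an interval. Let $a<b$ lie in this intersection, and let $a<x<b$. By strict convexity, the tangent to $G$ at $x$ lies:

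- strictly below $G$ on $[a,b]\setminus\{x\}$;
- strictly below the tangent at $b$ to the right of $b$;
- strictly below the tangent at $a$ to the left of $a$.

The tangents at $a$ and $b$ lie below $G$ on all of $\mathcal P$. So $x$ is the unique optimal price at cost $\varphi(x)$. Moreover,
$$\varphi'=GG''/(G')^2=\Theta(\lambda)\quad\text{on }[a,b].\tag{12}$$
Thus $\varphi(x)$ lies between $\varphi(a)$ and $\varphi(b)$, and so belongs to $\mathcal C$. This proves the claim.

Mark the endpoints of $\mathcal P$, of all arcs, and of all these intersections. Let $J^+$ be the closed $w$-neighborhood of a bin $J$. Call $J$ an *edge bin* if $J^+$ contains a mark, and an *inner bin* otherwise.

There are $O(1/W)$ edge bins. The minimum in (11) is at most $\lambda^{1/5}\tau^{2/5}$, and $L\le W^{n-1}$. The edge bins therefore contribute
$$\lesssim\min\{\tau^{2/5}W^{(n-7)/5},\ \tau^{1/2}W^{(n-3)/2}\}\lesssim\tau^{\rho_q}.$$
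For $n\ge7$, the first term suffices. For $3\le n<7$, use the first term when $W\ge\tau^{-1/(3n-1)}$ and the second otherwise.

### Step 6. Inner bins

Let $J$ be an inner bin with $S_J\ne\emptyset$. Let $t$ be the last round of $S_J$, and put $N=t\lambda w$.

The interval $J^+$ contains $p_t$ and $p_t^*$ but no mark. So $p_t^*$ is interior, and $J^+$ lies inside the arc containing $\zeta_t$. It also lies in the interior of that arc's intersection with $\mathcal O$. Thus (12) holds on $J^+$, and (7) gives
$$|S_J|=O(N+\log T).$$

We next find an interval $I\subseteq J^+$ of length $\Theta(w)$ on which $|h_t|=\Omega(w^n)$. On $[\xi_t,\xi_t+\delta w]$, let $P$ be the Taylor polynomial of $h_t$ at $\xi_t$ of degree $n-1$. Its error is at most $4\beta\delta^nw^n$.

Markov's polynomial inequality gives $\|P'\|_\infty\le2n^2\|P\|_\infty/(\delta w)$. Since $|P'(\xi_t)|\ge L/8$, we get $\|P\|_\infty\ge\delta w^n/(16n^2)$. The same inequality shows that $|P|\ge\|P\|_\infty/2$ on a subinterval of length $\delta w/(4n^2)$. For a small constant $\delta$, this subinterval is the required $I$.

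By (3), $N_t(I)\lesssim w^{-2n}$. By (7), (12) and the lower bound on the density, at least $\Omega(N)-O(\log T)$ rounds $i<t$ have $p_i^*$ in the middle third of $I$. So one of two cases holds.

*Case 1: $N\lesssim w^{-2n}$.* Then $R(S_J)\lesssim\eta w^{-2n}\le w^{-n}$. All such bins together contribute $\lesssim w^{-n-1}$. By (9) they also contribute $\lesssim\tau w^{2n-2}$. As in (10), their total is $\lesssim\tau^{\rho_1}$.

*Case 2: $N\ge\log T$, and $\Omega(N)$ of those rounds have $p_i\notin I$.* Suppose such a $p_i$ lies to the right of $I$, and let $q$ be the midpoint of the right third of $I$. Then $q$ is optimal at cost $\varphi(q)$, with $\varphi(q)-c_i=\Omega(\lambda w)$ and $p_i-q=\Omega(w)$. Lemma 2(a) gives $z_i=\Omega(\lambda w^2)$. The left side is symmetric. Therefore
$$R(S_J)=O(N\lambda D^2)=O\big((D/w)^2\big)\sum_{i\le\tau:\ p_i^*\in J^+}z_i.$$
Each price lies in $O(1)$ sets $J^+$, and $D/w<\log^{-2}T$. So these bins contribute $O(R(\tau)/\log^4T)$ in total.

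Summing over the $O(\log^2T)$ types gives
$$R(\tau)\le\tilde O(\tau^{\rho_q})+O(\log^{-2}T)\,R(\tau).$$
For large $T$ the last term is at most $R(\tau)/2$, which completes the proof. ∎

## Appendix D. Proof of Corollary 1

Theorem 3 applies to each copy of PEP on its own sequence of rounds. Since $\rho_d\le1/2$ for $n\ge3$, the pricing regret of a copy after $k$ uses is at most $A\sqrt k$.

On the rounds using $e$, the variable $s_t(p_t-c_t)+z_e(c_t,p_t)$ lies in $[-1,2]$ and has conditional mean $v_e$. By the Azuma–Hoeffding inequality, with probability $1-O(|\mathcal E|/T)$, the average realized reward of every $e$ after every number $k$ of uses is within $b_k$ of $v_e$.

An optimal configuration then always has index at least $\max_ev_e$. After its first use, a configuration $e$ is therefore selected only while $2b_k\ge\Delta_e$. If $\Delta_e>0$, it is used $\tilde O(\Delta_e^{-2})$ times, which gives the first bound. The second follows by summing Theorem 3 over configurations and using the concavity of $k\mapsto k^\rho$. ∎
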